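\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\title{Proportional Reward-Penalty Hierarchies With Private Contexts:
A Dichotomy Between Convergent and Universal Mean Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The selectors in a hierarchy of learning automata learn from one
response, but each may sort the inputs into contexts in its own way.
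Armstrong showed that such a hierarchy can run without a broadcast of the
response. He proved that the mean flow of the proportional reward-penalty
(PRP) rule converges at a single selector, and asked whether a whole
hierarchy converges. This paper determines the trees on which the mean
flow converges for all context maps and all leaf qualities in $(0,1)$.
They are the single selectors and the binary trees of depth two. On the
latter the weights also converge almost surely under Robbins--Monro
steps. Every other tree is universal. With suitable finite context maps
and leaf qualities, an affine image of its mean flow follows any
prescribed vector field on a trapping region, to any accuracy. In
particular there are instances on which the weights fail to converge with
positive probability. On an explicit instance with four leaves and twenty
inputs they fail to converge almost surely, for steps of order
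$t^{-\gamma}$ with $1/2<\gamma\le1$. For reward-$\epsilon$-penalty with
any $0<\epsilon<1$, every binary tree with two or more selectors is
universal.
\end{abstract}

\noindent\textbf{Keywords:} Contraction, hierarchical learning automata,
non-convergence, private contexts, reward-penalty rules, stochastic
approximation, universality.

\section{Introduction}

Suppose that a gateway sorts requests by language and learns, for each
language, which vendor to call. One vendor sorts the same requests by
length and learns, for each length, which model to use. The model has its
own classification and learns a configuration for each class. All three
are scored by the same success bit. When the gateway shifts one language
away from the vendor, the mix of requests in every length class changes.
The vendor adapts to the new mix, and this changes its success rate on the
other languages. Influence therefore travels down the tree as well as up.

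Armstrong~\cite{Armstrong} showed that such a system needs no channel for
the success bit. A child can recover the bit from the direction in which
its share moves. That result holds for arbitrary private context maps. His
convergence results for the proportional reward-penalty (PRP) rule are
narrower. They concern one selector whose children have fixed success
probabilities, and they rest on a strictly convex potential. Joint
convergence of a PRP hierarchy is his first open problem, and he proposes
a weighted sum of the local potentials as a Lyapunov
function~\cite[Sec.~9.2]{Armstrong}.

This paper finds how far the convergence theorem can be extended in that
model. It extends to exactly two more trees. On every other tree the mean
flow can imitate arbitrary dynamics. This happens although the environment
is stationary, the selectors have a common payoff, and each selector taken
alone has a globally attracting allocation.

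\subsection{Contributions}

Leaf qualities lie in $(0,1)$ throughout.
\begin{enumerate}
\item \textbf{Joint convergence at depth two}
(Theorem~\ref{thm:shallow}). On a binary tree of depth at most two the PRP
mean flow is eventually an $\ell_1$ contraction, for any context maps. The
weights converge almost surely under Robbins--Monro steps.

\item \textbf{Almost-sure non-convergence at depth three}
(Theorem~\ref{thm:ring}). An explicit binary instance has four leaves and
twenty inputs. For steps of order $t^{-\gamma}$, $1/2<\gamma\le1$, its
weights converge with probability zero.

\item \textbf{A dichotomy over all trees}
(Theorem~\ref{thm:dichotomy}). Every tree other than a single selector or
a binary tree of depth two is universal for PRP, in the sense of
Definition~\ref{def:universal}. The tree stays fixed as the target varies.
Only the inputs, contexts and qualities change. The stochastic process
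stays in the simulating region with positive probability
(Proposition~\ref{prop:paths}), and the proposed Lyapunov function cannot
work in general (Corollary~\ref{cor:no}).

\item \textbf{The role of the penalty step}
(Theorem~\ref{thm:dichotomy}(c)). For reward-$\epsilon$-penalty with any
$0<\epsilon<1$, the binary tree with three leaves is already universal.
Neither $\epsilon=0$ nor $\epsilon=1$ is universal on that tree.
\end{enumerate}

\subsection{What is not claimed}

The negative results use maps that differ across levels. They say nothing
against convergence under a shared map. Simulation means uniform
approximation of a vector field and does not assert a conjugacy. No bound
is given on the number of contexts or on the slowdown that it needs.
Non-convergence has probability one in Theorem~\ref{thm:ring}, and is
proved only with positive probability on general trees. For a single
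selector with three or more children, the convergent side of the dichotomy
is the mean-flow theorem of~\cite{Armstrong}, and no stochastic claim is
added to it.

\section{Related Work}

\subsection{Hierarchies of automata}
Trees of automata with one active path go back to Thathachar and
Ramakrishnan~\cite{TR81}. Thathachar and Phansalkar~\cite{TP95} analysed
simultaneous adaptation under reward-inaction, where expected reward is a
Lyapunov function. Barto and Anandan~\cite{BA85} combined contexts with a
reward-penalty rule and proved convergence for a single unit. The closest
work is~\cite{Armstrong}, which supplies the model, the rule and the
question. We know of no earlier classification of the trees on which a
reward-penalty hierarchy with private contexts converges.

\subsection{Universal dynamics}
Smale~\cite{Smale} embedded arbitrary dynamics in competitive population
models. Andrade, Frongillo and Piliouras~\cite{AFP} showed that replicator
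dynamics in matrix games can approximate any $C^1$ flow on a simplex.
Their construction chooses a general payoff matrix whose size depends on
the target, and places the target on an invariant submanifold. Here the
payoff is common, the tree may have as few as three or four leaves, and
the simulation holds on an open forward-invariant set. The last property
lets it pass to the stochastic algorithm.

\subsection{Methods}
Several tools are borrowed. Realisation of vector fields is due to
Pol\'a\v{c}ik~\cite{Polacik}. Vakulenko and coauthors used fast auxiliary
variables for this purpose in gene networks and quadratic
systems~\cite{VR,VGW}. The scaling in Lemma~\ref{lem:network} is that of
weakly connected networks at a multiple saddle-node~\cite{HI}. Extracting
powers from one activation function by finite differences is standard in
approximation theory~\cite{LLPS}. Contraction in $\ell_1$ through column
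dominance is familiar from flow models~\cite{MST}, and an odd ring of
inhibitors is the design of the repressilator~\cite{EL}.
Proposition~\ref{prop:paths} follows the attainability argument
in~\cite[Sec.~7]{Benaim}. The new work is to find these structures inside
a fixed tree. The difficulty is that failure probabilities are
nonnegative, and each failure lowers every weight on its path. A weight
therefore cannot influence another without being damped itself.

\section{System Model}

\subsection{Hierarchy and contexts}

The model is that of~\cite{Armstrong}. Every internal node of a finite
rooted tree is a \emph{selector} with at least two children. The depth is
the largest number of selectors on a root-to-leaf path. Inputs $x$ are
independent with law $\mathcal D$. The context map of a selector
partitions the inputs into finitely many \emph{cells}. Each cell $I$ holds
a probability vector $w^I$ on the children of its selector. Starting at
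the root, each selector draws a child from the vector of the cell that
contains $x$. The leaf $\ell$ that is reached yields a reward with
probability $q_\ell(x)$, and a penalty otherwise.

Inputs that share all their cells can be merged by averaging their
qualities. So we take a finite input set with $\mathcal D(x)>0$. An
\emph{instance} on a tree consists of $\mathcal D$, the context maps and
qualities $0<q_\ell(x)<1$. A state is \emph{interior} if all weights are
positive. Initial states are interior.

\subsection{Update rules}

Each cell on the selected path updates with step $\eta_t\in(0,1)$, where
$t$ is the round. Let $y$ be its vector and $j$ the selected child. A
reward adds $\eta_t(e_j-y)$ to $y$. A penalty adds
\[
-\eta_t\frac{y_j}{1-y_j}(e_j-y)\quad\text{under PRP},\qquad
\epsilon\eta_t(e_{3-j}-y)\quad\text{under }L_{R-\epsilon P}.
\]
The reward-$\epsilon$-penalty rule $L_{R-\epsilon P}$ is used here only
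with two children. With two children PRP is its case $\epsilon=1$, and we
set $\epsilon=1$ whenever PRP is meant. The steps are
\emph{Robbins--Monro} if $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. For
these rules the broadcast-free protocol has the same sample paths as the
process just described~\cite[Prop.~9]{Armstrong}, so all results apply to
both.

\subsection{The mean field}

Call $c(x,\ell)=\mathcal D(x)(1-q_\ell(x))$ the \emph{cost} of $\ell$ at
$x$. The \emph{failure term} of $(x,\ell)$ is this cost times the product
of the weights on the path to $\ell$, taken in the cells of $x$. Let
$M_{I,j}$ be the sum of the failure terms with $x\in I$ and $\ell$ at or
below child $j$.

\begin{lemma}[Mean field]\label{lem:field}
The conditional mean of the increment of $w^I$ is $\eta_tF^I(w)$, where
\begin{equation}\label{eq:field}
F^I(w)=\sum_jM_{I,j}(w)\,T_j(w^I).
\end{equation}
For PRP, $T_j(y)=(y-e_j)/(1-y_j)$. For two children, in the coordinate
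$u=y_1$,
\begin{equation}\label{eq:T}
T_1=-1+(1-\epsilon)u,\qquad T_2=\epsilon+(1-\epsilon)u.
\end{equation}
\end{lemma}

\begin{proof}
The penalty increment is the reward increment plus $\eta_tT_j$. Given that
$I$ is on the path, the reward increment has mean zero over the choice of
$j$. The probability that $I$ is on the path, selects $j$ and is penalised
is $M_{I,j}$.
\end{proof}

The \emph{mean flow} is $\dot w=F(w)$. For binary PRP it has a simple
description. Each failure term lowers each weight that occurs in it, at a
rate equal to the term.

Multiplying all costs by a constant only rescales time. Hence every
positive cost array is, up to a time scale, that of an instance with
uniform $\mathcal D$. The constructions use nonnegative arrays and add a
small constant to all costs at the end.

A subtree \emph{acts as a leaf} at $x$ if all its leaves have the same
cost at $x$ and each of its selectors puts $x$ in a \emph{spare} cell,
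reserved for such inputs. The weights of spare cells sum out of the
equations of all other cells, so we omit them from the state.

\section{Convergence at Depth Two}

\begin{theorem}[Joint convergence]\label{thm:shallow}
Run PRP on any instance on a binary tree of depth at most two. Let
$c_0=\min_{x,\ell}(1-q_\ell(x))$, and let $D_0$ be the least probability
of a cell under $\mathcal D$. The mean flow has a unique equilibrium
$w^*$. Every trajectory enters, in bounded time, a box on which the flow
contracts $\ell_1$ distances at rate at least $\frac23c_0^2D_0$. Under
Robbins--Monro steps, $w(t)\to w^*$ almost surely.
\end{theorem}

\begin{proof}
Use one coordinate per cell and put $m=c_0/3$.

\emph{The box.} A coordinate $u$ satisfies
$\dot u=A((1-u)\bar c_2-u\bar c_1)$. Here $A$ is the probability that its
cell is on the path, and $\bar c_1,\bar c_2\in[c_0,1]$. So $\dot u\ge Am$
for $u\le m$, and $\dot u\le-Am$ for $u\ge1-m$. Root cells have $A\ge D_0$.
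Once their coordinates lie in $[m,1-m]$, all other cells have $A\ge mD_0$.
The box with sides $[m,1-m]$ is therefore forward invariant and is entered
in bounded time.

\emph{Contraction.} The \emph{margin} of column $k$ of a matrix $J$ is
$-J_{kk}-\sum_{i\ne k}|J_{ik}|$. It is superadditive in $J$. Split $F$
into one summand for each input $x$ and each child $v$ of the root. Let
$a$ be the weight of $v$ in the root cell of $x$. Using $1-a$ as the
coordinate instead would change no margin.

If $v$ is a leaf, the summand is $\dot a=-c(x,v)a$, with margin at least
$c_0\mathcal D(x)$. If $v$ is a selector with coordinate $u$ and leaf
costs $c_1,c_2\ge c_0\mathcal D(x)$, the summand is
\[
\dot a=-a\bigl(c_1u+c_2(1-u)\bigr),\qquad
\dot u=a\bigl(c_2(1-u)-c_1u\bigr).
\]
Its Jacobian has margin $2\min\{c_1u,c_2(1-u)\}$ in column $a$ and
$2a\min\{c_1,c_2\}$ in column $u$. On the box, all these margins are at
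least $2mc_0\mathcal D(x)$. The other columns of a summand are zero. So
every column of $DF$ has margin at least $r=2mc_0D_0$.

The difference $d$ of two trajectories in the box satisfies
$\dot d=\bar Jd$, where $\bar J$ is the average of $DF$ along the segment
between them. Hence the upper right derivative of $\|d\|_1$ is at most
$-r\|d\|_1$. The contraction principle gives a unique equilibrium $w^*$,
and it attracts the whole cube uniformly.

\emph{The process.} The iterates are bounded, $F$ is Lipschitz on the
cube, and the noise is a bounded martingale difference. Under
Robbins--Monro steps the limit set is then almost surely a compact
invariant set of the flow~\cite[Ch.~2, Thm.~2]{Borkar}. By uniform
attraction it is $\{w^*\}$.
\end{proof}

A failure term at depth two damps a weight at least as much as it disturbs
the one other weight on its path. At depth three it disturbs two others.
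The next section exploits this factor of two.

\section{Non-Convergence at Depth Three}

Let $\T_C$ be the following binary tree. The root has a leaf $\ell_0$ and
a selector $v$. The selector $v$ has a leaf $\ell_1$ and a selector $v'$.
The selector $v'$ has leaves $\ell_2$ and $\ell_3$.

\begin{theorem}[Almost-sure non-convergence]\label{thm:ring}
There is an instance on $\T_C$ with $20$ inputs and $30$ cells whose PRP
mean flow has exactly one equilibrium in the closed cube, and that
equilibrium is linearly unstable. If $\eta_t=\Theta(t^{-\gamma})$ with
$1/2<\gamma\le1$, then from every initial state $w(t)$ converges with
probability zero.
\end{theorem}

\begin{proof}
\emph{Construction.} For each $i\in\mathbb Z/5\mathbb Z$ take six cells,
named by their coordinates. Three root cells give weights $a_i,a_i',a_i''$
to $v$. One cell of $v$ gives weight $u_i$ to $\ell_1$, and another gives
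weight $m_i$ to $v'$. One cell of $v'$ gives weight $b_i$ to $\ell_2$. For
small $\delta>0$ let $w^*$ be the state
\[
a_i=a_i'=b_i=\delta,\qquad u_i=\tfrac12,\qquad a_i''=m_i=1-\delta.
\]
Write $[z]$ for $z$ divided by its value at $w^*$.
Table~\ref{tab:ring} lists the inputs and their failure terms, and so
fixes the costs. The mean flow is
\begin{equation}\label{eq:ring}
\begin{aligned}
\dot a_i&=E_i-P_i-Q_i,&\dot a_i'&=E_i'-R_i-S_i,&\dot a_i''&=E_i''-L_i,\\
\dot b_i&=P_i-R_i,&\dot u_{i+1}&=R_i-S_i-Q_{i+1},&\dot m_i&=L_i-P_i,
\end{aligned}
\end{equation}
and $w^*$ is an equilibrium.

\begin{table}[t]
\caption{The four inputs of stage $i$. Leaves that are not listed have
cost zero.}
\label{tab:ring}
\centering\small
\begin{tabular}{@{}lcl@{}}
\toprule
Cells of the input & Leaf & Failure term\\
\midrule
$(a_i,u_i,b_i)$ & $\ell_0$ & $E_i=3[1-a_i]$\\
 & $\ell_1$ & $Q_i=[a_i][u_i]$\\
\addlinespace
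$(a_i,m_i,b_i)$ & $\ell_3$ & $P_i=2[a_i][m_i][1-b_i]$\\
\addlinespace
$(a_i',u_{i+1},b_i)$ & $\ell_0$ & $E_i'=3[1-a_i']$\\
 & $\ell_1$ & $S_i=[a_i'][u_{i+1}]$\\
 & $\ell_2$ & $R_i=2[a_i'][1-u_{i+1}][b_i]$\\
\addlinespace
$(a_i'',m_i,b_i)$ & $\ell_0$ & $E_i''=2[1-a_i'']$\\
 & $\ell_1$ & $L_i=2[a_i''][1-m_i]$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Equilibria are interior.} At an equilibrium,~\eqref{eq:ring} gives
in turn $a_i,a_i',a_i''>0$, then $m_i>0$, then $b_i>0$, then $u_{i+1}>0$.
In each case a zero coordinate would have positive derivative. So
$Q_i,S_i>0$. The balance equations then make all eight terms positive, and
every coordinate is less than one.

\emph{Uniqueness.} Let $\Delta$ denote the difference between two
equilibria. At each of them $E_i''=L_i=P_i=R_i$. A larger $P_i$ therefore
means a smaller $a_i''$ and then a smaller $m_i$. Together with the
equations for $a_i$ and $a_i'$, this gives
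\begin{equation}\label{eq:signs}
\Delta m_i,\ \Delta a_i,\ \Delta a_i'\ \text{ have the signs of }\
-\Delta P_i,\ -\Delta(P_i+Q_i),\ -\Delta(P_i+S_i).
\end{equation}
We first show that
\begin{equation}\label{eq:step}
\Delta P_i\ge0,\ \ \Delta u_{i+1}<0\quad\Longrightarrow\quad
\Delta P_{i+1}<0,\ \ \Delta a_{i+1}>0.
\end{equation}
Under the hypothesis, $\Delta S_i\ge0$ would force $\Delta a_i'>0$,
against~\eqref{eq:signs}. So $\Delta Q_{i+1}=\Delta P_i-\Delta S_i>0$.
Since $u_{i+1}$ falls, $\Delta a_{i+1}>0$, and~\eqref{eq:signs} gives
$\Delta P_{i+1}<0$.

Suppose that $\Delta P_i>0$ and $\Delta a_i\le0$ for some $i$. Then
$\Delta m_i<0$, so the formula for $P_i$ gives $\Delta b_i<0$. As $R_i$
rises, so does $a_i'(1-u_{i+1})$. If $\Delta u_{i+1}\ge0$, then
$\Delta a_i'>0$ and $\Delta S_i>0$, against~\eqref{eq:signs}. So
\eqref{eq:step} applies, and the supposition holds at $i+1$ with the two
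equilibria exchanged. Five such steps give $\Delta P_i<0$, a
contradiction.

Hence $\Delta P_{i+1}>0$ implies $\Delta a_{i+1}>0$, then
$\Delta Q_{i+1}<0$, then $\Delta u_{i+1}<0$, and by~\eqref{eq:step}
$\Delta P_i<0$. The same holds with all signs reversed. Signs cannot
alternate around an odd ring, so every $\Delta P_i$ is zero.
Now~\eqref{eq:step} and its reverse give $\Delta u_i=0$ for all $i$. Then
$\Delta Q_i$ has the sign of $\Delta a_i$, so~\eqref{eq:signs} gives
$\Delta a_i=0$. Likewise $\Delta a_i'=0$. Finally $P_i$ determines $a_i''$
and $m_i$, and with $a_i$ it determines $b_i$.

\emph{Instability.} Use the coordinates $\alpha=[a_i]$, $\alpha'=[a_i']$,
$\beta=[b_i]$, $\mu=[1-m_i]$ and $\nu=[1-a_i'']$ in stage $i$. As
$\delta\to0$ the right sides of~\eqref{eq:ring} converge in $C^1$ on
bounded sets. In the limit $P_i=2\alpha$, $Q_i=2\alpha u_i$,
$R_i=4\alpha'\beta(1-u_{i+1})$ and $S_i=2\alpha'u_{i+1}$. The limits of
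$\delta\dot\alpha,\delta\dot\alpha',\delta\dot\beta,\delta\dot\mu,
\delta\dot\nu$ are
\begin{equation}\label{eq:fastring}
3-P_i-Q_i,\qquad 3-R_i-S_i,\qquad P_i-R_i,\qquad P_i-2\mu,\qquad
2\mu-2\nu.
\end{equation}
At $w^*$ their Jacobian in these five coordinates is block triangular,
with diagonal blocks $-3$,
$-\left(\begin{smallmatrix}3&2\\2&2\end{smallmatrix}\right)$, $-2$ and
$-2$. It is invertible. Setting~\eqref{eq:fastring} to zero gives
$R_i=P_i=3/(1+u_i)$ and $S_i=Q_i=3-P_i$, and leaves
\[
\dot u_{i+1}=\frac6{1+u_i}+\frac3{1+u_{i+1}}-6.
\]
The Jacobian $J_0$ of this system at $u_i=\frac12$ has eigenvalues
$-\frac43(1+2\omega)$ with $\omega^5=1$. None is zero, and
$\omega=e^{\pm4\pi\mathrm i/5}$ give positive real part. By the Schur
complement formula, $\delta^{25}\det(DF(w^*)-\lambda)$ converges locally
uniformly in $\lambda$ to a nonzero multiple of $\det(J_0-\lambda)$. By
Rouch\'e's theorem, for small $\delta$ the matrix $DF(w^*)$ is invertible
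and has an eigenvalue with positive real part.

Fix such a $\delta$ and add a small constant to every cost. By the inverse
function theorem and compactness of the cube, the equilibrium remains
unique, interior and linearly unstable. Call it $w^*$ again. Rescaling the
costs gives an instance.

\emph{The process.} The accumulated noise is a martingale bounded in
$L^2$, so it converges. If $w(t)$ converges, then so does
$\sum\eta_tF(w(t))$, and the limit of $w(t)$ is an equilibrium. It must be
$w^*$.

Pemantle's theorem~\cite[Thm.~1]{Pemantle} concerns a recursion
$w(t+1)=w(t)+\eta_t(F(w(t))+\xi_{t+1})$ with smooth $F$, steps as in the
statement, and bounded martingale differences $\xi_t$. It says that
convergence to a linearly unstable equilibrium has probability zero if,
near that point, $\mathbb E[(\theta\cdot\xi_{t+1})^+\mid\mathcal F_t]$ has
a positive lower bound over all unit vectors $\theta$. At $w^*$ the noise
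is the increment divided by $\eta_t$. For any input, rewards at $\ell_0$,
$\ell_1$ and $\ell_2$ move exactly its first cell, its first two cells and
all three cells. So the possible increments span $\R^{30}$. They have mean
zero, so the expectation is positive at $w^*$ for each $\theta$.
Continuity and compactness give the lower bound.
\end{proof}

\section{Universality}

Failure to converge is a special case of a stronger property. The proof
has three stages. Fast root cells multiply the field below them by a gain.
The gains cancel the damping of one cell and produce a fold. Weakly
coupled folds then produce every vector field.

\subsection{Simulation}

A \emph{trap} for a continuous vector field $F$ is a compact set
$Z=\{y\in U:g_1(y)\le0,\dots,g_p(y)\le0\}$. Here $U$ is an open subset of
the domain of $F$, the $g_k$ are smooth, and $\nabla g_k\cdot F<0$ at
every point of $Z$ where $g_k=0$. The open set $Z^\circ$ on which all
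$g_k<0$ must be nonempty. No trajectory leaves $Z^\circ$.

\begin{definition}[Universal tree]\label{def:universal}
A \emph{target} $(f,K,\rho)$ consists of a continuous field $f$ on an open
subset of some $\R^n$, a trap $K$ for $f$, and $\rho>0$. A field $F$
\emph{simulates} the target if there are a trap $Z$ for $F$, an affine map
$\pi$ and $\lambda>0$ such that $\pi(Z)=K$, $\pi(Z^\circ)=K^\circ$ and
\begin{equation}\label{eq:sim}
\bigl|\lambda\,D\pi\,F(y)-f(\pi y)\bigr|<\rho\qquad\text{for all }y\in Z.
\end{equation}
A tree is \emph{universal} for a rule if every target is simulated by the
mean field of some instance on it, and every point of $K^\circ$ is the
image of an interior state in $Z^\circ$.
\end{definition}

In this definition~\eqref{eq:field} is read on the affine hull of the
state space, wherever its denominators are nonzero. A trap may therefore
straddle a face of a simplex. Simulation is unaffected by affine changes
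of coordinates and by rescaling time.

Call a field \emph{realisable} on a tree if every target that it simulates
is also simulated by the mean field of a nonnegative cost array on that
tree, with a trap made of interior states.

\begin{lemma}[Limits and fast variables]\label{lem:limit}
Consider continuous systems $\dot y=F_\delta(y,z)$,
$\delta\dot z=G_\delta(y,z)$. Suppose that $F_\delta\to F_0$ and
$G_\delta\to G_0$ locally uniformly, as $\delta\to0$, on a neighbourhood
of the graph of a smooth map $h$. Suppose that $G_0$ is smooth, that
$G_0(y,h(y))=0$, and that all eigenvalues of $A(y)=D_zG_0(y,h(y))$ have
negative real part. Then a target simulated by $F_0(y,h(y))$ is simulated
by the system for all small $\delta$. In particular, if the systems are
realisable, so is $F_0(y,h(y))$. The variable $z$ may be absent.
\end{lemma}

\begin{proof}
Let $Z$, $g_k$, $\pi$ and $\lambda$ give the simulation by $F_0(y,h(y))$.
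Let $B(y)$ be the positive definite solution of
$A^\top B+BA=-\mathrm{Id}$. It is smooth in $y$. Put $e=z-h(y)$ and add
the constraint $g=e^\top Be-r^2\le0$. For small $r$ this defines a compact
set $Z_r$ near the graph of $h$ over $Z$. By compactness, $r$ can be
chosen so that $F_0(y,z)$ satisfies~\eqref{eq:sim} and the strict
inequalities for the $g_k$ on $Z_r$, and so that
$2e^\top BG_0=-|e|^2+O(|e|^3)\le-|e|^2/2$ there. Fix $r$. The strict
inequalities persist for small $\delta$. Where $g=0$, the norm $|e|$ is
bounded below, so $\dot g=2\delta^{-1}e^\top BG_\delta+O(1)<0$. Thus $Z_r$
is a trap. It projects onto $Z$, and $Z_r^\circ$ projects onto $Z^\circ$.
\end{proof}

\subsection{Eliminating the root}

Four small trees are treated first (Table~\ref{tab:trees}). In each of
them the root has exactly one selector child $v$.

\begin{table}[t]
\caption{The four basic cases.}
\label{tab:trees}
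\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Tree & Children of the root & Children of $v$ & Rule\\
\midrule
$\T_A$ & $v$ and two leaves & two leaves & PRP\\
$\T_B$ & $v$ and one leaf & three leaves & PRP\\
$\T_C$ & $v$ and one leaf & one leaf, and $v'$ with two leaves & PRP\\
$\T_D$ & $v$ and one leaf & two leaves & $L_{R-\epsilon P}$, $0<\epsilon<1$\\
\bottomrule
\end{tabular}
\end{table}

A \emph{block} is a finite list of inputs for the subtree at $v$, each
with its cells and nonnegative leaf costs. Different blocks may share
cells. Let $y$ be the interior state of these cells. A block has a mean
field $V(y)$ and a sum of failure terms $\Phi(y)$, both computed as if $v$
were the root. Define the \emph{gain}
\[
\varphi(s)=\frac{1-s}{1+s}\ \ (0<s<1)\ \text{ on }\T_A,\qquad
\varphi(s)=\frac1s\ \ (s>0)\ \text{ on }\T_B,\T_C,\T_D.
\]
In both cases $\varphi>0$ and $\varphi'<0$.

\begin{lemma}[Basic fields]\label{lem:basic}
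For any blocks $0,\dots,p$ and any $\gamma_k>0$, the field
\begin{equation}\label{eq:basic}
V_0(y)+\sum_{k=1}^p\gamma_k\,\varphi(\Phi_k(y))\,V_k(y)
\end{equation}
is realisable on the open set where it is defined.
\end{lemma}

\begin{proof}
First let $V_0=0$. By Lemma~\ref{lem:limit} we may assume that all costs
in the blocks are positive. Give each block its own root cell.

\emph{Binary root.} Divide the costs of block $k$ by $\delta$, and give
the leaf of the root total cost $\gamma_k/\epsilon$ on its inputs. Write
the weight of $v$ in its root cell as $\delta z_k$. By~\eqref{eq:field}
and~\eqref{eq:T},
\[
\dot y=\sum_kz_kV_k(y),\qquad
\delta\dot z_k=\gamma_k-z_k\Phi_k(y)+O(\delta).
\]
Lemma~\ref{lem:limit} applies with $h_k=\gamma_k/\Phi_k$.

\emph{Ternary root.} Multiply the costs of block $k$ by $\gamma_k$, and
give each leaf of the root total cost $\gamma_k/2$ on its inputs. For
fixed $y$, the root cell follows $\gamma_k$ times the single-selector PRP
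flow with penalty probabilities $(c_1,c_2,c_3)=(\Phi_k,\frac12,\frac12)$.
When each $c_j$ is less than the sum of the other two, that flow has the
interior equilibrium $w_j=1-2c_j/(c_1+c_2+c_3)$, and its linearisation
there has negative eigenvalues~\cite[Thms.~17(b) and~19]{Armstrong}. The
equilibrium weight of $v$ is $\varphi(\Phi_k)$.

It remains to make $y$ slow without changing the step. Replace each cell
of $v$ by $L$ copies. Replace each input in it by $L$ inputs, one per
copy, with all costs divided by $L$. A cell that obeyed
$\dot u=C_2(1-u)-C_1u$ now has copies that obey
$\dot u^{(l)}=(C_2(1-u^{(l)})-C_1u^{(l)})/L$. Here $C_1,C_2>0$ depend only
on the root weights. The root equations depend only on the averages of the
copies. So the averages and the root cells obey the original system with
$y$ slowed by the factor $L$. After rescaling time, Lemma~\ref{lem:limit}
applies with $\delta=1/L$. The deviations from the averages decay at the
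positive rates $(C_1+C_2)/L$. A small bound on the sum of their squares
completes the trap.

\emph{The term $V_0$.} Multiply the costs of block $0$ by $t$, and add an
input at which the subtree at $v$ acts as a leaf of cost $\frac12$. With
$\gamma=1/(t\varphi(\frac12))$ this block contributes
$\varphi(\frac12+t\Phi_0)V_0/\varphi(\frac12)$. Let $t\to0$ and apply
Lemma~\ref{lem:limit}.
\end{proof}

A \emph{core field} is a field~\eqref{eq:basic} in whose blocks every
child of $v$ is a leaf or acts as one. It involves only cells of $v$. Sums
and positive multiples of core fields are core fields.

\subsection{Folds}

Let $v$ have $N\in\{2,3\}$ children. For one cell of $v$ with vector $y$,
use the coordinate $u=y_1$, and also $d=y_2-y_3$ if $N=3$. For $N=2$ omit
everything below that involves $d$.

\begin{definition}[Fold]
A \emph{fold} is a smooth field $G$ on one cell, defined near an interior
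point $y^*=(u^*,0)$ with $u^*\ne1/N$, such that for $s=u-u^*$
\[
G^u=\kappa s^2+O(|s|^3+d^2),\qquad G^d=-\beta d+O(s^2+d^2),
\]
where $\kappa\ne0$ and $\beta>0$. It is \emph{available} if, for every $n$
and every core field $H$ on cells $y^1,\dots,y^n$, the field
$\dot y^i=G(y^i)+H^i(y^1,\dots,y^n)$ is realisable.
\end{definition}

\begin{lemma}[Four folds]\label{lem:folds}
Each case of Table~\ref{tab:trees} has an available fold.
\end{lemma}

\begin{proof}
A fold that is itself a core field is available by
Lemma~\ref{lem:basic}. This covers the first three constructions. With a
binary root, $T_j$ is a core field, since the block with cost one on child
$j$ has $V=y_jT_j$ and $\Phi=y_j$.

\emph{Tree $\T_A$.} Take a block with cost $2$ on the first child, and let
block $0$ have cost $\frac29$ on the second. For $u<\frac12$ this gives
\[
G(u)=\frac29(1-u)-2u\,\frac{1-2u}{1+2u}=\frac{2(1-4u)^2}{9(1+2u)},
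\]
a fold at $u^*=\frac14$.

\emph{Tree $\T_B$.} Let $u^*=\sqrt2-1$, $\gamma=2(u^*)^2$ and
$G=\gamma T_1+y_2T_2+y_3T_3$. Then
\[
G^u=-\gamma+\frac{uy_2}{1-y_2}+\frac{uy_3}{1-y_3},\qquad
G^d=d\Bigl(\frac\gamma{1-u}-1-\frac{y_2y_3}{(1-y_2)(1-y_3)}\Bigr).
\]
The function $G^u$ is even in $d$. At $d=0$ it equals
$-\gamma+2u(1-u)/(1+u)$, which has a nondegenerate maximum of value zero
at $u^*$. The bracket in $G^d$ is negative at $y^*$, because
$\gamma/(1-u^*)=2-\sqrt2<1$.

\emph{Tree $\T_D$.} By~\eqref{eq:T}, the identity
\[
\gamma_1T_1+\gamma_2T_2+uT_1=(1-\epsilon)(u-u^*)^2
\]
holds if $(1-\epsilon)(\gamma_1+\gamma_2)=1-2(1-\epsilon)u^*$ and
$\epsilon\gamma_2-\gamma_1=(1-\epsilon)(u^*)^2$. This nonsingular linear
system has a positive solution at $u^*=0$. It therefore has one for some
$u^*\in(0,\frac12)$.

\emph{Tree $\T_C$.} Let the first child of $v$ be $v'$. For each cell $u$
add a new cell $m$ of $v$ and a new cell $b$ of $v'$. Here $m$ is the
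weight of $v'$ and $b$ is the weight of $\ell_2$. Take two blocks with
\[
\Phi_1=\tfrac12m(1-b)+u,\quad\gamma_1=1,\qquad\quad
\Phi_2=\delta^{-1}ub+(1-u),\quad\gamma_2=\tfrac74.
\]
Each of the four summands is the failure term of one input. In the inputs
that do not mention $b$, the subtree at $v'$ acts as a leaf. Let block $0$
have failure terms $u$, $m/\delta$ and $(1-m)/\delta$. Put $b=\delta z$
and
\[
P=\frac{m(1-\delta z)}{m(1-\delta z)+2u},\qquad
R=\frac74\cdot\frac{uz}{uz+1-u}.
\]
After $H$ is added, the field~\eqref{eq:basic} reads
\[
\dot u=-(1-P)-R+\bigl(\tfrac74-R\bigr)-u+H,\qquad
\delta\dot m=1-2m-\delta P,\qquad \delta\dot z=P-R.
\]
At $\delta=0$ the fast variables are at rest when $m=\frac12$ and
$R=P=1/(1+4u)$. This determines $z>0$ smoothly, since $\partial_zR>0$ and
$R$ ranges over $(0,\frac74)$. The fast Jacobian is triangular with
diagonal $-2$ and $-\partial_zR$. Lemma~\ref{lem:limit}, applied to all
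cells at once, shows that
\[
G(u)=\frac34-u-\frac1{1+4u}=-\frac{(1-4u)^2}{4(1+4u)}
\]
is available. It is a fold at $u^*=\frac14$.
\end{proof}

\subsection{From a fold to every field}

At a fold the linear damping vanishes, so weak couplings decide the
motion. The condition $u^*\ne1/N$ allows these couplings to be one-way.

\begin{lemma}[Quadratic networks]\label{lem:network}
In each case of Table~\ref{tab:trees}, every field
\begin{equation}\label{eq:network}
\dot\xi_i=\kappa_i\xi_i^2+\sum_{j=1}^nC_{ij}\xi_j+b_i,\qquad
i=1,\dots,n,
\end{equation}
with real coefficients is realisable.
\end{lemma}

\begin{proof}
Let $G$ be an available fold at $y^*$. One input in one cell, with costs
$c\in[0,\infty)^N$ on the children of $v$, has field
$V_c(y)=\sum_jc_jy_jT_j(y)$ and $\Phi=c\cdot y$.

\emph{Reading a cell.} There is a positive vector $c^0$ with
$V_{c^0}(y^*)=0$ and $\partial_u(c^0\cdot y)\ne0$. For PRP take
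$c^0_j=1-y_j^*$. Then $V_{c^0}(y^*)=\sum_jy_j^*(y^*-e_j)=0$, and the
derivative is $(1-Nu^*)/(N-1)$. For $\T_D$ we have $T_1<0<T_2$, so a
positive $c^0$ with $V_{c^0}(y^*)=0$ exists. Its entries differ, because
$uT_1+(1-u)T_2=\epsilon(1-2u)$ is nonzero at $u^*$.

\emph{Moving a cell.} The vectors $T_j(y^*)$ span the tangent space of the
simplex. Adding a large multiple of $c^0$ makes any coefficient vector
nonnegative. So every tangent vector equals $V_c(y^*)$ for some $c\ge0$.

\emph{One-way couplings.} Take $n$ cells and let
$\mathbf y^*=(y^*,\dots,y^*)$. For $i\ne j$ form a block with an input of
costs $c$ in cell $i$ and an input of costs $c^0$ in cell $j$. Scale both
so that $\Phi(\mathbf y^*)=\frac12$, and let $X=\varphi(\Phi)V$. Write
$X_i^u$ for its $u$-component in cell $i$. At $\mathbf y^*$,
\[
\frac{\partial X_i^u}{\partial u_j}
=\varphi'(\tfrac12)\,\partial_u(c^0\cdot y)\,V_c^u(y^*),\qquad
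\frac{\partial X_j^u}{\partial u_i}
=\varphi'(\tfrac12)\,\partial_u(c\cdot y)\,V_{c^0}^u(y^*)=0.
\]
The first quantity takes either sign, according to the choice of $c$. Add
positive multiples of such fields, one for each nonzero $C_{ij}$ with
$i\ne j$. Cancel the value of the sum at $\mathbf y^*$ with one term
$V_c(y^i)$ per cell. The result is a core field $H$ with
$H(\mathbf y^*)=0$ and $\partial H_i^u/\partial u_j=C_{ij}$ for $i\ne j$.
Denote its diagonal derivatives by $\tilde C_{ii}$. For any real numbers
$\tilde b_i$ there is also a core field $Y$ with
$Y_i^u(\mathbf y^*)=\tilde b_i$.

\emph{Scaling.} The field $\dot y^i=G(y^i)+\delta H^i+\delta^2Y^i$ is
realisable. Put $u_i=u^*+\delta\xi_i$ and $d_i=\delta^2z_i$, and use the
time $\tau=\delta t$. Taylor expansion gives, locally uniformly,
\[
\frac{d\xi_i}{d\tau}=\kappa\xi_i^2+\tilde C_{ii}\xi_i
+\sum_{j\ne i}C_{ij}\xi_j+\tilde b_i+O(\delta),\qquad
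\delta\frac{dz_i}{d\tau}=-\beta z_i+p_i(\xi)+O(\delta),
\]
with $p_i$ affine. By Lemma~\ref{lem:limit} the limiting field for $\xi$
is realisable. Since $\kappa\ne0$, a translation of $\xi_i$ turns
$\tilde C_{ii}$ into any value. It leaves the off-diagonal coefficients
alone, and its effect on the constants is absorbed by the free
$\tilde b_i$. So every field~\eqref{eq:network} with all
$\kappa_i=\kappa$ is realisable. Rescaling the coordinates gives all
nonzero $\kappa_i$, and a further limit allows $\kappa_i=0$.
\end{proof}

\begin{lemma}[All targets]\label{lem:all}
In each case of Table~\ref{tab:trees}, every target is simulated by the
mean field of a nonnegative cost array, with a trap made of interior
states.
\end{lemma}

\begin{proof}
For vectors $b,a_k\in\R^n$ and linear forms $l_k$ on $\R^n$, the system
\[
\dot\xi=b+\sum_ka_kz_k,\qquad \delta\dot z_k=z_k^2-z_k+l_k(\xi)
\]
has the form~\eqref{eq:network}. Let $\sigma(s)=(1-\sqrt{1-4s})/2$. Where
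$l_k(\xi)<\frac14$, the point $z_k=\sigma(l_k(\xi))$ is a rest point of
the fast equation, with derivative $2z_k-1<0$. By Lemma~\ref{lem:limit}
the field $b+\sum_ka_k\sigma(l_k(\xi))$ is realisable on that region.

For $p\ge1$ and a linear form $l$,
\[
t^{-p}\sum_{j=0}^p(-1)^{p-j}\binom pj\sigma\bigl(jt\,l(\xi)\bigr)
\longrightarrow\sigma^{(p)}(0)\,l(\xi)^p\qquad(t\to0)
\]
locally uniformly on $\R^n$, and $\sigma^{(p)}(0)>0$. Constants and powers
of linear forms span the polynomials. So every polynomial field is
realisable. Given a target $(f,K,\rho)$, take a polynomial field close
enough to $f$ on $K$. It has $K$ as a trap and simulates the target with
$\pi$ the identity.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
\emph{(a)} If a tree has one selector, or is binary of depth two, then the
PRP mean flow of every instance converges from all interior states to one
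point.

\emph{(b)} Every other tree is universal for PRP.

\emph{(c)} For $0<\epsilon<1$, every binary tree with at least two
selectors is universal for $L_{R-\epsilon P}$.

In \emph{(b)} and \emph{(c)} the instances can be chosen so that the
selectors with non-spare cells form a path from the root.
\end{theorem}

\begin{proof}
(a) With one selector the cells have separate flows. Each converges from
the interior to the minimiser of its
potential~\cite[Thm.~22]{Armstrong}. The binary case is
Theorem~\ref{thm:shallow}.

(b) The root has a selector child. If the root has at least three
children, the tree contains $\T_A$ at its top. If the root is binary and
some child has at least three children, it contains $\T_B$. Otherwise the
root and its selector children are binary and some grandchild is a
selector, so it contains $\T_C$. Fix a target and take the cost array of
Lemma~\ref{lem:all} on the contained tree. Where a leaf of that tree is a
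selector of the larger tree, let its subtree act as a leaf.

A selector of the contained tree may have surplus children in the larger
tree. At inputs where it uses its spare cell, give all leaves below it the
common cost. At all other inputs let each surplus child act as a leaf of
cost $1/\delta$. Write the weight of surplus child $k$ in a non-spare cell
$I$ as $\delta z_{I,k}$. As slow coordinates, use the weights of all
retained children but one in each non-spare cell. Then
$M_{I,k}=A_Iz_{I,k}$, where $A_I>0$ is the sum over $x\in I$ of the
products of the weights leading to the selector of $I$. For a retained
child $j$, the limit of $M_{I,j}$ as $\delta\to0$ is its old value plus
terms linear in $z$. Also
\[
\delta\dot z_{I,k}=-M_{I,k}
+\delta z_{I,k}\sum_{j\ne k}\frac{M_{I,j}}{1-w^I_j}
=-A_Iz_{I,k}+O(\delta).
\]
Lemma~\ref{lem:limit} applies with $h=0$, and the reduced field is the
mean field on the contained tree. Over each point of the old set
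$Z^\circ$, the set $Z_r^\circ$ in the proof of that lemma contains points
with all $z_{I,k}$ small and positive. These are interior states.

Finally add a small constant to all costs. Subtrees that acted as leaves
still do, and the strict inequalities on the compact trap persist.
Rescaling the costs gives an instance.

(c) The tree contains $\T_D$ at its top, with no surplus children. Argue
as in (b).
\end{proof}

\begin{remark}[Reward-inaction]\label{rem:lri}
At $\epsilon=0$ we have $T_j=y-e_j$. Let $\Psi$ be the total failure
probability, so that $M_{I,j}=w^I_j\,\partial\Psi/\partial w^I_j$. Then
$\dot\Psi=-\sum_I\mathrm{Var}_{j\sim w^I}(\partial\Psi/\partial w_j^I)$
for any context maps, and this is negative away from equilibria. This is
the Lyapunov argument of~\cite{TP95}. Thus on the three-leaf binary tree
the mean flow has a Lyapunov function at $\epsilon=0$, contracts at
$\epsilon=1$, and is universal at every value in between.
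\end{remark}

\subsection{Sample paths}

\begin{proposition}[The process is trapped]\label{prop:paths}
Take an instance from Theorem~\ref{thm:dichotomy}(b) or (c), with its trap
$Z$. For any Robbins--Monro steps and any initial state, with positive
probability $w(t)\in Z^\circ$ for all large $t$.
\end{proposition}

\begin{proof}
Fix an interior state $\bar w\in Z^\circ$. Choose $\theta>0$ and a
neighbourhood $O$ of $\bar w$ such that, for all $k$, we have
$g_k\le-\theta$ on $O$ and $\nabla g_k\cdot F\le0$ on
$Z\cap\{g_k\ge-\theta\}$.

\emph{Reaching $O$.} Every finite sequence of inputs, paths and responses
has positive probability. At each selector with non-spare cells, call the
next such selector its main child. At the last one, choose any child as
main. Consider a round that uses cell $I$ and selects a child $j$ other
than the main one. It changes no non-spare cell below $I$ and no other
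cell of the same selector. It preserves the ratios among the weights of
$I$ other than $w_j^I$. Reward when $w_j^I$ is below a prescribed value in
$(0,1)$, and penalise otherwise. Since $\eta_t\to0$ and
$\sum\eta_t=\infty$, repeating this drives $w_j^I$ to that value. In this
way the ratio of each weight to the main weight can be set in turn, to any
accuracy. Treat the cells from the deepest selector upwards. This shows
that $P(w(t_0)\in O)>0$ for arbitrarily large $t_0$.

\emph{Staying in $Z^\circ$.} For large $t$ and $w(t)\in Z^\circ$, Taylor
expansion gives
\[
g_k(w(t+1))-g_k(w(t))=\eta_t\,\nabla g_k\cdot F(w(t))
+\eta_t\zeta_{k,t+1}+O(\eta_t^2),
\]
where the $\zeta_{k,t}$ are bounded martingale differences. Start from
$w(t_0)\in O$ and stop at the first exit from $Z^\circ$. If $t_0$ is
large, every increment of $g_k$ is less than $\theta/2$. By Doob's
inequality, with conditional probability at least $\frac12$ the last two
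terms sum to less than $\theta/2$ over every interval of rounds, for every
$k$. The first term is nonpositive whenever $g_k\ge-\theta$. On that event
no $g_k$ climbs from $-\theta$ to $0$, so there is no exit.
\end{proof}

On this event, \eqref{eq:sim} says that $\pi w(t)$ is eventually a
stochastic approximation of $\dot\xi=f(\xi)$, with steps $\eta_t/\lambda$
and bias less than $\rho$.

\begin{corollary}[No general convergence theorem]\label{cor:no}
Each tree in Theorem~\ref{thm:dichotomy}(b) or (c) has an instance on
which the mean flow fails to converge from an open set of interior states.
On that instance the weights fail to converge with positive probability,
for all Robbins--Monro steps and all initial states. In the cases of
Table~\ref{tab:trees}, the instance admits no continuous function on the
interior states that decreases strictly along every nonconstant
trajectory of the mean flow.
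\end{corollary}

\begin{proof}
In the plane take $f(\xi)=(1-|\xi|^2)\xi+(-\xi_2,\xi_1)$, the annulus
$K=\{\frac12\le|\xi|\le2\}$ and $\rho=\frac12$. Since $|f|\ge\frac12$ on
$K$, the simulating mean field has no zero in the compact set $Z$. So no
trajectory in $Z^\circ$ converges. As in Theorem~\ref{thm:ring}, a limit
of the process in $Z$ would be a zero of $F$, so
Proposition~\ref{prop:paths} gives the second claim. In the four basic
cases $Z$ consists of interior states. A function as in the statement
would force the limit set of a trajectory in $Z$ to consist of equilibria,
by LaSalle's principle.
\end{proof}

The last claim rules out the weighted sum of local potentials proposed
in~\cite{Armstrong}, for any continuous weighting, once the maps may
differ across levels.

\section{Discussion}

\subsection{Choosing a hierarchy}
Under the broadcast-free protocol a selector never reveals its context
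map. An operator who runs PRP and knows only the tree can guarantee
convergence of the mean flow in the cases of
Theorem~\ref{thm:dichotomy}(a) and in no others. In a binary tree of depth
two, a third child at any one selector removes the guarantee. So does a
third level, and so does any positive penalty step smaller than the reward
step. A guarantee for a larger tree must restrict the context maps or the
qualities.

\subsection{Open problems}
The constructions use failure probabilities of very different sizes. It is
open how narrow their range must be to restore convergence on a given
tree. The least number of contexts that permits non-convergence is also
unknown. A third question is whether every two-action sign-separating rule
with an attracting interior allocation is universal on some fixed tree.

\subsection{Scope}
All cells use a common step indexed by the round. Steps indexed by a
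cell's own visit count give a different mean flow, and so do weight floors
and added exploration. These variants are not analysed here.

\section{Conclusion}

Exact recovery of the response survives private contexts on every tree.
Convergence of the PRP mean flow survives them only at a single selector
and on binary trees of depth two. On any other tree the contexts supply
enough freedom to simulate arbitrary dynamics, and four leaves with twenty
inputs suffice for almost-sure non-convergence under standard polynomial
steps.

\end{document}
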